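# Limits of Node-perturbation Learning with One-bit Feedback: How Much a Noisy Baseline Can Help

Claude

*Autonomous unpublished manuscript*

**Abstract.** Node-perturbation learning compares the error of a perturbed output with a baseline. Cho et al. and Hara et al. found that noise in the baseline lowers the residual error of one learning rule by a constant factor. We show that if only the sign of the comparison is reported, the benefit is unbounded and holds against every learner. We use their linear Gaussian teacher–student model with $M\ge4$ outputs and fixed noise variances, take the thermodynamic limit, and then let the learning time $t$ grow. With a noisy baseline, the least possible accumulated generalization error grows as $\log t$, and we determine its coefficient. With a noiseless baseline it grows as $t^{1/3}$. We determine this coefficient up to an absolute factor and, for self-averaging learners, up to a factor that tends to one as $M\to\infty$. The best ratio of the two noise variances tends to one as $M\to\infty$, and any other fixed positive ratio costs a factor exponential in $M$.

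## 1. Introduction

A network that cannot differentiate its objective function can still learn by trial and error. In node-perturbation (NP) learning [1], it adds noise to its outputs and compares the resulting error with a baseline. Werfel et al. [2] calculated the learning curve of this method for linear networks.

Cho et al. [3] allowed the baseline to be noisy as well, and Hara, Katahira and Okada [4] solved that model in the thermodynamic limit. For a small learning rate, the residual error of their rule is least when the ratio $\gamma$ of the baseline variance to the perturbation variance $\sigma^2$ is one. With $M$ outputs, it is then $(M+4)/4$ times smaller than for a noiseless baseline. Later studies treated the stability of NP learning [5] and compared it with weight perturbation [6], again for particular rules.

How large can the advantage of a noisy baseline be? In the setting of [4], it disappears when the rule is changed. With a noiseless baseline, the difference of the two errors is an exact linear measurement of the teacher plus a known term, so finitely many examples determine the teacher. This argument uses the numerical form of the objective function, however, and NP learning is meant for problems in which that form is unavailable.

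In this paper, we therefore make one change to the model: the learner is told only which of the two errors is smaller. We allow arbitrary learners and measure the generalization error accumulated up to time $t$. For $M\ge4$ and fixed noise variances, we take the thermodynamic limit and then $t\to\infty$. For large $M$, the results are as follows.

| Baseline | Least accumulated generalization error |
|---|---|
| Noiseless, $\gamma=0$ | $0.384\,\sigma^2M^{8/3}\,t^{1/3}$ |
| $\gamma=1$ | $0.520\,\sigma^2M^2\log t$ |
| Any other fixed $\gamma>0$ | $\sigma^2\left(\frac{1+\gamma}{2\sqrt\gamma}\right)^{M+O(\log M)}\log t$ |

The last two rows, and the order of the first, are optimal among all learners. The number $0.384$ is optimal, as an upper limit in $t$, among self-averaging learners.

The reason for the difference is simple. Near the teacher, a perturbation almost always increases the error, so a comparison with a noiseless baseline says almost nothing. The learner has to make deliberate mistakes. Spending a time $\alpha$ on them leaves an error of order $\alpha^{-2}$, and the minimum of $\alpha+t\alpha^{-2}$ is of order $t^{1/3}$. The main task is to prove that no adaptive strategy does better.

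Several related effects are known. Noise can increase the information passed by a fixed threshold, as in stochastic resonance [7]. Our learner can move its threshold, and the question is what that costs. Lower bounds for noisy comparisons between freely chosen points appear in [8], and the cost of exploring a quadratic function under additive noise appears in [9]. Jourdan et al. [10] obtained a squared error of inverse-square order from noiseless preferences, with both alternatives observed and drawn from the true distribution. These results do not cover comparisons with a hidden baseline noise, or the cost of exploration when that noise is absent.

We use known tools: information-gain calculations for the perceptron [11], optimized online rules [12], the van Trees inequality [13], Gaussian approximation of random projections [14], and message passing [15, 16]. Our lower bound for the noiseless baseline bounds the information in each bit by the error paid for it, and then sums over all time scales.

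Section 2 gives the model, an order parameter equation, and bounds on the information in one comparison. Section 3 derives the optimal learning curves and the optimum ratio $\gamma$. Section 4 concludes.

## 2. Formulation

We first define the learners and their error, and then prepare three lemmas.

### 2.1 Model

The teacher $W^*$ is an $M\times N$ matrix with independent $\mathcal N(0,1/N)$ entries, and $M\ge4$ throughout. At step $m$, an independent input $x\sim\mathcal N(0,I_N)$ is presented, with target $d=W^*x$. The learner chooses an output $y\in\mathbb R^M$. Independent noises $\xi\sim\mathcal N(0,\sigma^2I_M)$ and $\zeta\sim\mathcal N(0,\tau^2I_M)$ are then drawn, where $\tau^2=\gamma\sigma^2$. We set

$$E_\xi=\tfrac12|d-y-\xi|^2,\qquad E_\zeta=\tfrac12|d-y-\zeta|^2,\qquad s=\operatorname{sgn}(E_\zeta-E_\xi).\tag{1}$$

The learner observes $\xi$ and $s$, but not $\zeta$. It knows $\sigma>0$ and $\gamma\ge0$ and cannot change them. As in [4], we call the case $\gamma=0$ single NP (SNP) and the case $\gamma>0$ double NP (DNP).

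A *learner* specifies, for each $N$, an output function $y^{(m)}(x)$ that may depend on a random seed and on all earlier $x$, $\xi$ and $s$. It need not be linear, and its memory and computation are unrestricted. Its generalization error and accumulated error are

$$\varepsilon_g^{(m)}=\tfrac12\big\langle|W^*x-y^{(m)}(x)|^2\big\rangle_x,\qquad C_N(t)=\frac1N\sum_{m\le tN}\varepsilon_g^{(m)},\qquad C(t)=\liminf_{N\to\infty}\langle C_N(t)\rangle.\tag{2}$$

Brackets denote expectation. A learner is *self-averaging* if $C_N(t)$ converges in mean to a constant for every $t$.

We write $|\cdot|$ for the Euclidean or Frobenius norm. The direction $n=\xi/|\xi|$ is uniform on the sphere and independent of $|\xi|$. The letters $k,K,K_0$ denote positive absolute constants, whereas $K'$ may depend on $M,\sigma,\gamma$. The binary entropy in nats is $h$, and $\phi,\Phi$ are the standard Gaussian density and distribution function. We put

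$$\psi=\frac{\phi^2}{\Phi(1-\Phi)},\qquad c=\int\psi(u)\,du=\int h(\Phi(u))\,du=1.806\ldots$$

The two integrals agree by two integrations by parts.

### 2.2 Theory

First, we consider online rules. Starting from $W=0$, let

$$y=Wx+v,\qquad W\leftarrow W+\frac1N\,\delta x^{\mathsf T},\qquad \delta=F(m/N,|\xi|,n\cdot v,s)\,n.\tag{3}$$

The offset $v$ is drawn afresh at each step, uniformly on a sphere of fixed radius, possibly zero. Put $z=d-Wx$. The following is a standard self-averaging argument; compare [17].

**Lemma 1.** *On $[0,T]$, let $F$ be continuous in time and bounded in absolute value by a multiple of $|\xi|+|\xi|^{-1}$. Let $q(t)>0$ solve*

$$M\frac{dq}{dt}=\big\langle|\delta|^2-2\,\delta\cdot z\big\rangle,\qquad z\sim\mathcal N(0,qI),\qquad q(0)=1.\tag{4}$$

*Let $D_m=(W^*-W)(W^*-W)^{\mathsf T}$ after step $m$. Then $\max_{m\le TN}|D_m-q(m/N)I|\to0$ in probability.*

*Proof.* We have $D_0\to I$ and

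$$N(D_m-D_{m-1})=\delta\delta^{\mathsf T}|x|^2/N-\delta z^{\mathsf T}-z\delta^{\mathsf T}.$$

Given the teacher and the past, $z\sim\mathcal N(0,D_{m-1})$. The right side therefore has conditional mean $B(m/N,D_{m-1})+o(1)$, where $B=\langle\delta\delta^{\mathsf T}-\delta z^{\mathsf T}-z\delta^{\mathsf T}\rangle$. Rotational symmetry gives $B(t,q(t)I)=q'(t)I$.

The matrix $D$ enters $B$ only through the Gaussian density. Hence $B$ is Lipschitz in $D$ on compact sets of positive definite matrices. On such a set, the scaled increments have bounded moments of order $3/2$, because $\langle|\xi|^{-3}\rangle<\infty$. The martingale part of $D_m$, stopped on leaving the set, thus tends to zero uniformly. Gronwall's inequality completes the proof. ∎

Every learner constructed below uses the zero matrix in its output whenever its weights exceed $3\sqrt M$ in norm. This happens with vanishing probability. It makes the errors uniformly integrable, so convergence in probability implies self-averaging.

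Next, we consider DNP. Let $g$ and $G$ be the density and distribution function of $|\zeta|$, and define

$$H=\frac{g}{G(1-G)},\qquad j=\big\langle g(|\xi|)H(|\xi|)\big\rangle.\tag{5}$$

With $e=d-y$, the probability that $s=+1$ is $P(e,\xi)=\Pr_\zeta(|e-\zeta|>|e-\xi|)$.

**Lemma 2.** *Let $\gamma>0$. The gradient $\nabla_eP$ is continuous for $e\ne\xi$, and*

$$|\nabla_eP|^2\le K'P(1-P),\qquad \nabla_eP(0,\xi)=g(|\xi|)\,n,\tag{6}$$

$$\frac1{\sqrt{12}\,\tau}\le H(r)\le\frac Mr+\frac r{\tau^2}+\frac1\tau.\tag{7}$$

*Proof.* Let $\mathcal B$ be the event $|\zeta-e|\le R$. Differentiation of the Gaussian density and the divergence theorem give

$$\nabla_e\Pr(\mathcal B)=-\Big\langle 1_{\mathcal B}\frac{\zeta}{\tau^2}\Big\rangle,\qquad \partial_R\Pr(\mathcal B)=\Big\langle1_{\mathcal B}\Big(\frac{M-1}{|\zeta-e|}-\frac{\zeta\cdot(\zeta-e)}{\tau^2|\zeta-e|}\Big)\Big\rangle.\tag{8}$$

Both factors multiplying $1_{\mathcal B}$ have mean zero, and their variances are bounded uniformly in $e$. The Cauchy–Schwarz inequality and the chain rule with $R=|e-\xi|$ give the bound in (6). At $e=0$, the two derivatives in (8) are $0$ and $g(R)$, which gives the stated gradient.

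For (7), write $H=g/G+g/(1-G)$. Since $g(r)/r^{M-1}$ decreases, $g/G\le M/r$. Since $g(r)\exp(r^2/2\tau^2)$ increases, $g/(1-G)$ is at most the hazard rate of $\mathcal N(0,\tau^2)$, and hence at most $r/\tau^2+1/\tau$.

By log-concavity, $g/G$ decreases and $g/(1-G)$ increases. Comparison with the mode gives $H\ge\max g$. Finally, $\max g\ge1/(\sqrt{12}\,\tau)$ because $\operatorname{Var}|\zeta|\le\tau^2$. ∎

Finally, we consider SNP. For any decomposition $y=Wx+v$, Eq. (1) becomes

$$s=\operatorname{sgn}(n\cdot z-b),\qquad z=d-Wx,\qquad b=|\xi|/2+n\cdot v.\tag{9}$$

Let $p$ be the density of $|\xi|/2$, extended by zero to negative arguments. Define

$$\lambda(r)=\langle p(rn_1)\rangle,\qquad\lambda_2(r)=\langle n_1^2\,p(rn_1)\rangle,\qquad\Lambda=\max_{r>0}\frac{\lambda(r)}{r^2}.$$

Here $\lambda(r)$ is the density of the threshold $b$ at zero when $|v|=r$, and $r^2/2$ is the error paid for that offset. Appendix A shows that

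$$\Lambda\sim8\cdot3^{3/2}\phi(\sqrt3)\,\sigma^{-3}M^{-5/2}\quad(M\to\infty),\qquad\lambda_2(r)\le\frac{K_0\Lambda r^2}{M-1}.\tag{10}$$

To analyze an arbitrary learner, we introduce an observer with extra information. Fix a nonincreasing function $\theta(t)\in(0,1]$, and put $\theta_m=\theta(m/N)$ and $\theta_{-1}=1$. The observer sees everything that the learner sees. After each step $m\ge0$, it also sees

$$\sqrt{N(\theta_m^{-1}-\theta_{m-1}^{-1})}\;W^*+Z_m,$$

where the $Z_m$ are independent standard Gaussian matrices. Let $\mathcal G_m$ be its information at that point.

By (9), the posterior given $\mathcal G_m$ is a Gaussian with covariance $(\theta_m/N)I$ restricted to a polyhedron. The Brascamp–Lieb inequality [18] gives

$$\operatorname{Var}\big(f(W^*)\mid\mathcal G_m\big)\le\theta_m/N\quad\text{for every 1-Lipschitz }f.\tag{11}$$

The same bound holds for functions of two independent posterior samples.

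Let $\bar W_m$ be the posterior mean, and let $Q_m=\langle(W^*-\bar W_m)(W^*-\bar W_m)^{\mathsf T}\mid\mathcal G_m\rangle$. Then $Q_m\preceq\theta_mI$ by (11), and $\operatorname{tr}Q_m$ is a supermartingale. Moreover,

$$\bar\varepsilon_m:=\langle\varepsilon_g^{(m)}\mid\mathcal G_{m-1}\rangle=\tfrac12(\operatorname{tr}Q_{m-1}+V_m),\qquad V_m=\big\langle|y^{(m)}(x)-\bar W_{m-1}x|^2\big\rangle_x.\tag{12}$$

Let $h_m$ be the entropy of the $m$th bit given $\mathcal G_{m-1}$, $x$ and $\xi$, averaged over $x$ and $\xi$.

**Lemma 3.** *Let $\gamma=0$ and $S_m=\sqrt{\operatorname{tr}Q_m+K_0\theta_m}$. Every learner satisfies*

$$h_m\le\frac{c\Lambda}{\sqrt{M-1}}\,S_{m-1}V_m+K'\big(\theta_{m-1}V_m+\theta_{m-1}^2+N^{-1/8}\big).\tag{13}$$

*Proof.* We condition on $\mathcal G_{m-1}$, omit the indices, and use (9) with $W=\bar W$. For fixed $n$, put $u=(W^*-\bar W)^{\mathsf T}n$ and $a^2=\langle|u|^2\rangle=n^{\mathsf T}Qn\le\theta$. Let $F_x$ be the posterior distribution function of $u\cdot x$. Then

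$$h_m=\Big\langle\int h(F_x(b))\,p(b-n\cdot v)\,db\Big\rangle_{x,n}.$$

We first replace $F_x$ by a Gaussian. For independent random variables $X,Y$ and independent copies $X',Y'$, their distribution functions satisfy

$$\int(F_X-F_Y)^2=\langle|X-Y|\rangle-\tfrac12\langle|X-X'|\rangle-\tfrac12\langle|Y-Y'|\rangle.$$

Let $u'$ be a second posterior sample. Averaging this identity over $x$ gives

$$\begin{aligned}\Big\langle\int\big(F_x(b)-\Phi(b/a)\big)^2db\Big\rangle_x&=\sqrt{\frac2\pi}\,\Big\langle\sqrt{|u|^2+a^2}-\frac{|u-u'|}2-\frac a{\sqrt2}\Big\rangle\\&\le\frac{\sqrt2\,a-\langle|u-u'|\rangle}{\sqrt{2\pi}}\le N^{-1/2}.\end{aligned}$$

The last step uses $\langle|u-u'|^2\rangle=2a^2$ and $\operatorname{Var}|u-u'|\le2/N$, from (11). Now $|h(f)-h(f')|\le2\sqrt{|f-f'|}$, and $p$ is bounded. By Jensen's inequality, the replacement changes $h_m$ by at most $K'N^{-1/8}$, however $v$ depends on $x$.

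Next, $p(w)\propto w_+^{M-1}\exp(-2w^2/\sigma^2)$. Since $M\ge4$, it is twice continuously differentiable with $|p''(w)|\le K'|w|$. The function $h(\Phi(\cdot))$ is even, so Taylor's formula gives

$$\int h(\Phi(b/a))\,p(b-n\cdot v)\,db\le c\,a\,p(-n\cdot v)+K'(\theta^{3/2}|v|+\theta^2).$$

We bound $\theta^{3/2}|v|$ by $\theta|v|^2+\theta^2$.

It remains to average the first term over $n$. For $|v|=r$, the matrix $\langle nn^{\mathsf T}p(-n\cdot v)\rangle$ has eigenvalue $\lambda_2(r)$ along $v$. Its other eigenvalues equal $(\lambda(r)-\lambda_2(r))/(M-1)$. By the Cauchy–Schwarz inequality and (10),

$$\langle a\,p(-n\cdot v)\rangle_n^2\le\lambda(r)\Big(\frac{\lambda(r)\operatorname{tr}Q}{M-1}+\lambda_2(r)\,\theta\Big)\le\frac{\Lambda^2r^4S^2}{M-1}.$$

Taking square roots and averaging over $x$ proves (13). ∎

We will combine Lemma 3 with the information balance

$$\frac M2\log\frac{M\theta_0}{\langle\operatorname{tr}Q_{\lfloor TN\rfloor}\rangle}\le\frac1N\sum_{m=1}^{\lfloor TN\rfloor}\langle h_m\rangle+\frac12\sum_{m=1}^{\lfloor TN\rfloor}(\theta_m^{-1}-\theta_{m-1}^{-1})\langle\operatorname{tr}Q_{m-1}\rangle.\tag{14}$$

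The left side is at most $N^{-1}I(W^*;\mathcal G_{\lfloor TN\rfloor}\mid\mathcal G_0)$, because Gaussians maximize entropy at given variance. The right side bounds this mutual information by the chain rule. Indeed, $x$ and $\xi$ contribute nothing, a bit contributes its entropy, and an observation in standard Gaussian noise contributes at most half the total variance of its signal.

Since $\langle\operatorname{tr}Q_m\rangle$ is nonincreasing, Eq. (12) also gives

$$\langle\operatorname{tr}Q_m\rangle\le\langle\operatorname{tr}Q_{m-1}\rangle\le\frac{2\langle C_N(t)\rangle}{t},\qquad t=m/N.\tag{15}$$

## 3. Results

We begin with the optimal learning curve of DNP and its dependence on $\gamma$. We then treat SNP and compare the two.

### 3.1 Noisy baseline

Consider the rule (3) with $v=0$ and

$$\delta=\eta(t)\,H(|\xi|)\,\big[1_{s=+1}-1+G(|\xi|)\big]\,n.\tag{16}$$

It moves along the perturbation after a success and against it after a failure.

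**Theorem 1.** *Let $M\ge4$ and $\gamma>0$. Every learner satisfies*

$$\liminf_{t\to\infty}\frac{C(t)}{\log t}\ge\frac{M^2}{2j}.$$

*With a suitable learning rate $\eta(t)\sim M/(jt)$, the rule (16) is self-averaging and has $\varepsilon_g(t)\sim M^2/(2jt)$ in the thermodynamic limit. It therefore attains the bound.*

*Proof.* For (16), Eq. (4) reads $Mq'=-2\eta\,u(q)+\eta^2w(q)$, where $e\sim\mathcal N(0,qI)$ and

$$u=\langle H\,(n\cdot e)\,P(e,\xi)\rangle,\qquad w=\big\langle H^2[1_{s=+1}-1+G]^2\big\rangle.$$

The law of $|e-\zeta|$ is unchanged by $e\to-e$. Thus $P(e,\xi)>P(-e,\xi)$ when $n\cdot e>0$, and so $u(q)>0$. Gaussian integration by parts gives $u=q\langle H\,n\cdot\nabla_eP\rangle$. By Lemma 2 and dominated convergence, $u\sim jq$ and $w\to j$ as $q\to0$.

Choose $\eta=u/w$, so that $Mq'=-u^2/w$. Then $q$ decreases to zero, and $Mq'\sim-jq^2$ gives $q\sim M/(jt)$. Lemma 1 applies by (7), and $\varepsilon_g=Mq/2$.

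For the lower bound, the trace of the Fisher information of one bit about $e$ is

$$J(e)=\Big\langle\frac{|\nabla_eP|^2}{P(1-P)}\Big\rangle_\xi.$$

By (6), $J$ is bounded and $J(e)\to j$ as $e\to0$. Hence for every $\epsilon>0$ there is a $K_\epsilon$ such that $J(e)\le j+\epsilon+K_\epsilon|e|^2$ for all $e$.

The scores of successive bits are martingale differences. The mean Fisher information about $W^*$ therefore has trace $\sum_i\langle|x^{(i)}|^2J(e^{(i)})\rangle$. Each term is at most $N\langle J(e^{(i)})\rangle+K'\sqrt N$. The information of the prior has trace $N^2M$.

The van Trees inequality [13] states that the mean squared error of any estimate of $W^*$ is at least $(NM)^2$ divided by the sum of these two traces. The best output uses the posterior mean of $W^*$. For $m\le TN$, we obtain

$$2\langle\varepsilon_g^{(m)}\rangle\ge\frac{M^2}{M+(j+\epsilon)m/N+2K_\epsilon\langle C_N(T)\rangle+o(1)}.$$

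Summing over $m$ and letting $N\to\infty$ along a subsequence that realizes $C(T)$ gives

$$C(T)\ge\frac{M^2}{2(j+\epsilon)}\log\Big(1+\frac{(j+\epsilon)T}{M+2K_\epsilon C(T)}\Big).$$

Along any sequence with $C(T)=O(\log T)$, the last logarithm is asymptotic to $\log T$. Letting $\epsilon\to0$ proves the bound. ∎

Next, we optimize $\gamma$. By Theorem 1, this means maximizing $j$. Put $\beta=2\sqrt\gamma/(1+\gamma)\le1$.

**Theorem 2.** *For $M\ge4$ and $\gamma>0$,*

$$k\,\beta^{M+1}\le\sigma^2j\le K\sqrt M\,\beta^{M-2}.\tag{17}$$

*As $M\to\infty$, every maximizer of $j$ satisfies $\gamma_{opt}=1+O(\sqrt{\log M/M})$. At $\gamma=1$, $\sigma^2j\to2\int\psi\phi=0.961\ldots$*

*Proof.* Put $\rho^{-2}=\sigma^{-2}+\tau^{-2}$. The product of the densities of $|\xi|$ and $|\zeta|$ equals the density of $\rho\chi_{2M-1}$ multiplied by

$$\frac{2^{1/2-M}\,\Gamma(M-\frac12)}{\Gamma(M/2)^2}\cdot\frac{\beta^M}{\rho}.$$

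Here $\chi_{2M-1}$ is a chi variable with $2M-1$ degrees of freedom. By Stirling's formula, the first factor lies between positive absolute constants. Integrating (7) against this product, and using $\rho\le\tau$, gives

$$\frac{k\beta^M}{\rho\tau}\le j\le\frac{K\sqrt M\,\beta^M}{\rho^2}.$$

Now (17) follows from $\sigma^2/(\rho\tau)\ge\beta/2$ and $\sigma^2/\rho^2\le4/\beta^2$.

Comparison with $\gamma=1$ shows that a maximizer has $\beta^{M-2}\ge k/\sqrt M$. Since $1/\beta=\cosh(\frac12\log\gamma)$, the estimate of $\gamma_{opt}$ follows.

At $\gamma=1$, the density of $\sqrt2(|\zeta|/\sigma-\sqrt M)$ converges locally uniformly to $\phi$. In this variable, $\sigma^2gH\to2\psi$. The Cauchy–Schwarz inequality in (8), at $e=0$, gives $\sigma^2gH\le(2M-3)/(M-2)$. Bounded convergence gives the limit. ∎

### 3.2 Noiseless baseline

Define

$$A_M=\frac34\Big(\frac{6M^3}{c^2\Lambda^2}\Big)^{1/3}.\tag{18}$$

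By (10), as $M\to\infty$,

$$A_M\sim\frac{\mathrm e}{16}\Big(\frac{12\pi}{c^2}\Big)^{1/3}\sigma^2M^{8/3}\approx0.384\,\sigma^2M^{8/3}.$$

**Theorem 3.** *Let $M\ge4$ and $\gamma=0$. As $t\to\infty$, the following hold.*

*(a) There is an online learner with $C(t)\sim2^{2/3}A_Mt^{1/3}$. For every $\epsilon>0$, there is a learner that stores examples and has $\limsup C(t)/t^{1/3}\le(1+\epsilon)A_M$. Both are self-averaging.*

*(b) Every learner has $\liminf C(t)/t^{1/3}\ge kA_M$.*

*(c) Every self-averaging learner has $\limsup C(t)/t^{1/3}\ge(1-K/\sqrt M)A_M$.*

*Proof of (a).* Let $r_*$ maximize $\lambda(r)/r^2$, and put $\lambda_*=\lambda(r_*)$. An *exploring step* is a step of (3) with $|v|=r_*$. At such a step, the threshold $b$ in (9) is independent of $n$. It has a bounded continuous density $p_*$ with $p_*(0)=\lambda_*$. Define

$$f_q(\omega)=\nabla_\omega\log\Phi\big(s(n\cdot\omega-b)/\sqrt q\big).$$

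For $z\sim\mathcal N(\omega,qI)$, direct calculation gives

$$\langle z-\omega\mid n,b,s\rangle=qf_q(\omega),\qquad\langle|f_q(\omega)|^2\mid n,b\rangle=\frac1q\,\psi\Big(\frac{n\cdot\omega-b}{\sqrt q}\Big).\tag{19}$$

Following Kinouchi and Caticha [12], take $\delta=qf_q(0)$, for which $|\delta|\le\sqrt q+|b|$. Let $N\alpha$ count the exploring steps. Equations (4) and (19) give

$$M\frac{dq}{d\alpha}=-q\,\langle\psi(b/\sqrt q)\rangle.$$

The right side is negative, and it is asymptotic to $-c\lambda_*q^{3/2}$ as $q\to0$. Hence

$$q(\alpha)\sim L\Big(\frac M{c\lambda_*\alpha}\Big)^2\quad\text{with }L=4.\tag{20}$$

Now explore at $\lfloor N\alpha(t)\rfloor$ of the first $Nt$ steps, where $\alpha(t)=\min(t,Xt^{1/3}/r_*^2)$ and $X>0$. At the other steps, output $Wx$ and make no update. By Lemma 1,

$$C(t)=\frac{r_*^2\alpha(t)}2+\frac M2\int_0^tq(\alpha(t'))\,dt'\sim\Big(\frac X2+\frac{3LM^3}{2c^2\Lambda^2X^2}\Big)t^{1/3}.\tag{21}$$

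The minimum of the coefficient over $X$ is $L^{1/3}A_M$. This proves the online claim. Appendix B shows that reusing the examples lowers $L$ to any value above one, with an arbitrarily small increase in the cost of an exploring step. This proves the second claim.

*Proof of (b).* Fix $T$ with $C=C(T)<\infty$, and take $\theta$ constant. Then $S_m^2\le(M+K_0)\theta$ and $V_m\le2\bar\varepsilon_m$. Apply (13)–(15) along a subsequence of $N$ that realizes $C$. For every $\theta\in(0,1]$, we obtain

$$\frac M2\log\frac{MT\theta}{2C}\le K\Lambda\sqrt\theta\,C+K'(\theta C+T\theta^2).$$

In particular, $C>0$. We may assume $C\le A_MT^{1/3}$. For large $T$, choose $\theta=2\mathrm eC/(MT)=O(T^{-2/3})$. Then

$$\frac M2\le\frac{K\Lambda C^{3/2}}{\sqrt{MT}}+O(T^{-1/3}).$$

Thus $C\ge kM\Lambda^{-2/3}T^{1/3}$ for all large $T$, which proves (b).

*Proof of (c).* Suppose that $\limsup C(t)/t^{1/3}<A<\infty$. Put

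$$\theta(t)=\frac A{\sqrt M}(t+t_1)^{-2/3},\qquad\bar C(t)=A(t+t_1)^{1/3}+B.$$

Choose $t_1$ so that $\theta(0)=1$, and $B$ so that $C(t+1)+1\le\bar C(t)$ for all $t\ge0$. We let $N\to\infty$ at fixed $T$. Below, $O(1)$ denotes quantities bounded as $T\to\infty$.

First, we express the error budget in terms known to the observer. Given $\mathcal G_{m-1}$, the quantity $(2\varepsilon_g^{(m)})^{1/2}$ is a 1-Lipschitz function of $W^*$. By (11),

$$\Big\langle\big[(2\varepsilon_g^{(m)})^{1/2}-(2\bar\varepsilon_m)^{1/2}\big]^2\Big\rangle\le\frac2N.$$

The triangle inequality in $\ell^2$ and self-averaging now give $N^{-1}\sum_{i\le tN}\bar\varepsilon_i\to C(t)$ in probability. Apply this at the integers up to $T+1$. With probability tending to one,

$$\frac1N\sum_{i\le m}\bar\varepsilon_i\le\bar C(m/N)\quad\text{for all }m\le TN.\tag{22}$$

Let $\tilde\varepsilon_m=\bar\varepsilon_m$ before the first failure of (22), and $\tilde\varepsilon_m=0$ from that step on. The unused budget

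$$R_m=\bar C(m/N)-\frac1N\sum_{i\le m}\tilde\varepsilon_i$$

is nonnegative and $\mathcal G_{m-1}$-measurable.

Second, we show that postponing the use of this budget does not help. By concavity of the square root, $S_m$ is a nonnegative supermartingale. For $\nu=\lfloor TN\rfloor$, summation by parts gives

$$\sum_{m=1}^{\nu}S_{m-1}(R_m-R_{m-1})=S_\nu R_\nu-S_0R_0+\sum_{m=1}^{\nu}R_m(S_{m-1}-S_m).$$

Its expectation is at least $-S_0R_0$. Since $\bar C$ is concave,

$$\frac1N\sum_{m\le\nu}\langle S_{m-1}\tilde\varepsilon_m\rangle\le\frac1N\sum_{m\le\nu}\langle S_{m-1}\rangle\,\bar C'\Big(\frac{m-1}N\Big)+O(1).\tag{23}$$

The same inequality holds with $\theta_m$ in place of $S_m$.

Third, we sum (13). We replace $V_m$ by $2\tilde\varepsilon_m-\operatorname{tr}Q_{m-1}$ in its first term and by $2\tilde\varepsilon_m$ in the remainder. Failure of (22) adds only $o(1)$ to the normalized sum, because $h_m$, $S_m$ and $\operatorname{tr}Q_m$ are bounded. By (23), the remainder contributes $O(1)$, since $\theta\bar C'$ and $\theta^2$ are integrable on $[0,\infty)$.

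For the first term, we use (23) and then maximize over $S\ge0$:

$$S(2\bar C'-\operatorname{tr}Q)=S(2\bar C'+K_0\theta-S^2)\le2\Big(\frac{2\bar C'+K_0\theta}3\Big)^{3/2}.$$

The right side is a constant times $1/(t+t_1)$. Therefore,

$$\limsup_{N\to\infty}\frac1N\sum_{m\le\nu}\langle h_m\rangle\le\frac{2c\Lambda}{\sqrt{M-1}}\Big(\frac{2A}9+\frac{K_0A}{3\sqrt M}\Big)^{3/2}\log T+O(1).$$

Finally, we return to (14). By (15), its left side is at least $\frac M3\log T-O(1)$ in the limit. Its last term is at most

$$\frac12\int_0^T\min\Big(M,\frac{2C(t)}t\Big)\,d\Big(\frac1{\theta(t)}\Big)\le\frac{2\sqrt M}3\log T+O(1).$$

Dividing by $\log T$ and letting $T\to\infty$ gives

$$\frac{M-2\sqrt M}3\le\frac{2c\Lambda}{\sqrt{M-1}}\Big(\frac{2A}9\Big)^{3/2}\Big(1+\frac{3K_0}{2\sqrt M}\Big)^{3/2}.$$

By (18), $M/3=2c\Lambda M^{-1/2}(2A_M/9)^{3/2}$. Hence $A\ge(1-K/\sqrt M)A_M$. ∎

### 3.3 Comparison of SNP and DNP

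For every fixed $\gamma>0$, the accumulated error of any SNP learner exceeds that of the rule (16) by a factor of order at least $t^{1/3}/\log t$. This holds even if the SNP learner has unlimited memory and computation.

We can also compare (16) with the real-valued rule of [4]. At $\gamma=1$, the order parameter equations of that rule give

$$\frac{dq}{dt}=-2\eta q+\eta^2\big[(2M+2)q+(M+2)\sigma^2\big].$$

Its best learning rate schedule yields $\varepsilon_g\sim M(M+2)\sigma^2/(2t)$. By Theorems 1 and 2, the asymptotic error of (16) divided by this value tends to $1.04\ldots$ as $M\to\infty$. For many outputs, one bit per example thus gives almost the accuracy that the rule of [4] obtains from a real number.

## 4. Conclusions

We determined the limits of NP learning from the sign of the error difference, for a linear Gaussian teacher with $M\ge4$ outputs and fixed noise variances, in the thermodynamic limit. Baseline noise changes the optimal accumulated error from order $t^{1/3}$ to order $\log t$, and the best variance ratio tends to one as $M$ grows. With this feedback, the two findings of [3, 4] hold for the best possible learners.

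For SNP, the bounds on the coefficient meet only as $M\to\infty$ and for self-averaging learners. We have not determined the exact coefficient at fixed $M$, and we have not treated $M\le3$.

## Appendix A. Estimates of $\Lambda$

The function $\lambda$ is positive, continuous and bounded, and it is $O(r^{M-1})$ at zero. The maximum defining $\Lambda$ is therefore attained.

The density of $n_1$ is

$$w(u)=c_M(1-u^2)_+^{(M-3)/2}\le c_M\exp\big(-(M-3)u^2/2\big),\qquad c_M\sim\sqrt{M/2\pi}.$$

With $\ell=|\xi|/2$, a change of variables gives

$$\frac{\lambda(r)}{r^2}=\big\langle\ell^{-3}(\ell/r)^3w(\ell/r)\big\rangle,\qquad\frac{\lambda_2(r)}{r^2}=\big\langle\ell^{-3}(\ell/r)^5w(\ell/r)\big\rangle.$$

The average $\langle\ell^{-3}\rangle$ is finite for $M\ge4$ and asymptotic to $8\sigma^{-3}M^{-3/2}$. Moreover,

$$\max_uu^3w(u)\le(1+o(1))\frac{3^{3/2}\phi(\sqrt3)}M,\qquad\max_uu^5w(u)\le\frac K{M^2}.$$

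This gives the upper bound on $\Lambda$ in (10), and also $\lambda_2(r)\le K\sigma^{-3}M^{-7/2}r^2$.

At $r=\sigma M/(2\sqrt3)$, we have $\sqrt M\,\ell/r\to\sqrt3$ in probability. Fatou's lemma gives the matching lower bound on $\Lambda$. Since $\sigma^3\Lambda$ is positive and depends only on $M$, we have $\Lambda\ge k\sigma^{-3}M^{-5/2}$ for all $M\ge4$. The second part of (10) follows.

## Appendix B. SNP learning with stored examples

Keep the exploration schedule of Theorem 3(a). Run the online rule until $q$ reaches a small value $q_0$, and then freeze its weights at $W'$. For $U=W^*-W'$, Lemma 1 gives $UU^{\mathsf T}\to q_0I$ in probability.

Later exploring steps use $y=W'x+v$, at limiting cost $(r_*^2+Mq_0)/2$ each. Given $U$, they produce independent examples with $s_i=\operatorname{sgn}(n_i\cdot Ux_i-b_i)$. The other steps use $y=(W'+\hat U)x$. The estimate $\hat U$ is initially zero and is recomputed from these examples at each integer time. We show how to compute it from $\alpha N$ examples.

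We use the state evolution theorem of Tan and Venkataramanan [16, Theorem 1], which builds on [15]. For linear denoisers and in our scaling, it reads as follows.

> Let $U$ have independent $\mathcal N(0,q_0/N)$ entries. Let $x_i\sim\mathcal N(0,I_N)$ and $\chi_i$, $i\le\alpha N$, be i.i.d. sequences, independent of each other and of $U$, with all moments finite. Let $q_1,q_2,\ldots>0$. Let $f_l(z,\omega,\chi)\in\mathbb R^M$ be smooth, Lipschitz, and nonconstant in $(z,\omega)$ with positive probability. Define $z\sim\mathcal N(0,q_0I)$, $\omega^0=0$, and
> $$\omega^{l+1}=q_{l+1}\big(\alpha\langle\partial_zf_l\rangle z+Z_l\big),\qquad Z_l\sim\mathcal N\big(0,\alpha\langle f_lf_l^{\mathsf T}\rangle\big).$$
> Here $z$, $Z_l$ and $\chi$ are independent, the averages are taken at $(z,\omega^l,\chi)$, and $\langle f_0f_0^{\mathsf T}\rangle$ is assumed positive definite. From $\hat U^0=0$ and $f_i^{-1}=0$, iterate
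> $$\begin{gathered}\omega_i^l=\hat U^lx_i-q_lf_i^{l-1},\qquad f_i^l=f_l(Ux_i,\omega_i^l,\chi_i),\\ \hat U^{l+1}=q_{l+1}\Big(\frac1N\sum_if_i^lx_i^{\mathsf T}-\alpha\langle\partial_\omega f_l\rangle\hat U^l\Big).\end{gathered}\tag{24}$$
> For each fixed $l$, the empirical law of the columns of $\sqrt N(U,\hat U^l)$ converges to the law of $(z,\omega^l)$. That of $(Ux_i,\omega_i^l,\chi_i)$ converges to the law of $(z,\omega^l,\chi)$. Both limits hold almost surely in quadratic Wasserstein distance.

Reference [16] uses the sample mean of $\partial_\omega f_l$, which converges to the coefficient in (24).

We take $\chi=(n,b)$ and $f_l=f_{q_l}(\omega)$, with $s=\operatorname{sgn}(n\cdot z-b)$. The learner can then evaluate (24). Choose

$$\frac1{q_{l+1}}=\frac1{q_0}+J_l,\qquad J_l=\frac\alpha{Mq_l}\Big\langle\psi\Big(\frac{n\cdot\omega^l-b}{\sqrt{q_l}}\Big)\Big\rangle.$$

Suppose that $z-\omega^l\sim\mathcal N(0,q_lI)$ is independent of $\omega^l$, as is true for $l=0$. We interpret $\langle\partial_zf_l\rangle$ by Gaussian integration by parts, as $\langle f_l(z-\omega^l)^{\mathsf T}\rangle/q_l$. Equation (19), the information identity for the score $f_l$, and rotational symmetry give

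$$\alpha\langle\partial_zf_l\rangle=\alpha\langle f_lf_l^{\mathsf T}\rangle=-\alpha\langle\partial_\omega f_l\rangle=J_lI.$$

Thus $\omega^{l+1}$ is the conditional mean of $z$ given $J_lz+Z_l$, and the supposition holds for $l+1$. The resulting limit is

$$|U-\hat U^l|^2\to Mq_l\quad\text{in probability}.\tag{25}$$

Two approximations are needed to justify (25), because our $f_l$ is not jointly Lipschitz and our $U$ is not exactly Gaussian.

*Smoothing.* The function $f_l$ has linear growth and is $q_l^{-1}$-Lipschitz in $\omega$. Multiply it by two smooth cutoffs. The first vanishes for $|n\cdot z-b|\le\kappa$ and equals one for $|n\cdot z-b|\ge2\kappa$. The second equals one on the ball of radius $1/\kappa$ in all the variables, has compact support, and has gradient $O(\kappa)$.

For small $\kappa$, the theorem applies to the resulting functions $f_l^\kappa$. For $|n|=1$, their $\omega$-derivatives are bounded uniformly in $\kappa$. By induction and dominated convergence, their state evolution converges to the one above as $\kappa\to0$. Here $\langle\partial_zf_l^\kappa\rangle$ is again written by integration by parts, using the nondegenerate law of $z$ given $\omega^l$.

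The input matrix has operator norm $O(\sqrt N)$ with probability tending to one. The Lipschitz bound in $\omega$ therefore bounds the distance between the two iterations, after a fixed number of steps, by a constant times the sum of two kinds of terms:

- the differences between their coefficients in (24);
- the root mean squares of $f_l-f_l^\kappa$ along the smoothed iteration.

The first kind vanishes as $\kappa\to0$. The second vanishes as $N\to\infty$ and then $\kappa\to0$, by the Wasserstein convergence and $\Pr(n\cdot z=b)=0$.

*The law of $U$.* By rotational invariance of the inputs, the law of the error depends on $U$ only through $UU^{\mathsf T}$. We may therefore couple $U$ to an exactly Gaussian matrix at distance $o(1)$. This changes $o(N)$ labels. The squared iterates of the smoothed iteration are uniformly integrable, so the same stability estimate covers this change. This proves (25).

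Finally, fix a small $\epsilon>0$. We have $n\cdot\omega^l\sim\mathcal N(0,q_0-q_l)$, and $p_*$ is bounded and continuous. For sufficiently small $q_0$, uniformly in $q_l\le q_0$,

$$\Big\langle\psi\Big(\frac{n\cdot\omega^l-b}{\sqrt{q_l}}\Big)\Big\rangle=\sqrt{q_l}\int\psi(u)\,\big\langle p_*(n\cdot\omega^l-\sqrt{q_l}\,u)\big\rangle\,du\ge(1-\epsilon)c\lambda_*\sqrt{q_l}.$$

Hence $q_{l+1}\le M\sqrt{q_l}/[(1-\epsilon)c\lambda_*\alpha]$. After a finite number of iterations, independent of $N$,

$$q_l\le(1-2\epsilon)^{-2}\Big(\frac M{c\lambda_*\alpha}\Big)^2.$$

Only finitely many estimates are used in a bounded time interval, so the learner is self-averaging. The initial phase and the restriction to integer times do not affect the coefficient of $t^{1/3}$. The calculation (21) bounds that coefficient by

$$(1-2\epsilon)^{-2/3}\,(1+Mq_0/r_*^2)^{2/3}\,A_M.$$

Taking $\epsilon$ and $q_0$ small completes the proof of Theorem 3(a).
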